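# Convergence rates without transitivity: the equilibrium of a non-dominated population

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that keep their non-dominated points are well understood when dominance is a partial order. Transitivity fails, however,

- in multi-modal (MMO) and multi-objective multi-modal (MOMMO) optimization, where only nearby points compete;
- in problems defined by duels, where dominance may have cycles.

Bad points can then re-enter the population forever. We ask whether the population nevertheless settles, and how fast, for the algorithm that adds one independent random point per generation.

We i) prove that, for every asymmetric relation under which each point is dominated with probability at least ε, the population started empty approaches a unique equilibrium law in O(ε⁻¹ log(1/ε)) generations, with absolute constants, and ii) show that this order is optimal.

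We then iii) treat Lipschitz MMO and MOMMO problems under non-degeneracy hypotheses. The population splits into a part that converges to the local optima and a spurious part that converges in law. For MMO in dimension D with strict quadratic maxima, both converge at rate O(n^(−1/D)).

## 1 Introduction

[Source] studies an algorithm that repeatedly adds random points to a population and removes the dominated ones. For Pareto-dominance it obtains distribution-free rates. For the non-transitive "β-dominance" of MMO and MOMMO, it states convergence without a rate, and notes that its proof of the rates depends on transitivity. Its convergence theorem also uses a hypothesis, H3, by which each non-optimal point is dominated directly by an optimal one.

H3 fails as soon as some point is far from all local optima. The population then keeps changing. The admission of a point depends on the admission of its dominators, which depends on that of theirs, and so on back to the first generation. This suggests a question:

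*Without transitivity, does the population forget its past, and can this be guaranteed at a distribution-free rate?*

One might expect oscillations, or several stable regimes, for some relations. In what follows, we:

- exclude both for all asymmetric relations under which every point has probability at least ε of being dominated, and find the optimal order of the convergence time (theorem 1);
- obtain convergence, without a rate, under a weaker integrability hypothesis (corollary 2);
- identify the limit and prove rates for non-degenerate MMO and MOMMO problems, without H3 (theorem 6 and corollary 7).

Section 2 reviews earlier work. Sections 3 and 4 give the notations, the algorithm and the hypotheses. Section 5 contains the results (5.1: general relations; 5.2 and 5.3: proof of theorem 1; 5.4: MMO and MOMMO). Section 6 discusses their limits.

## 2 State of the art

Convergence of elitist algorithms and archives under partial orders is proved in [Rudolph, 1998], [Rudolph and Agapie, 2000] and [Laumanns, 2007]. When any two distinct points are comparable, our population is a single point, and it follows the "winner stays on" chain of tournament theory ([Laslier, 1997]). [Brandt et al., 2026] bound the mixing time of a noisy version of this chain by a multiple of the size of the search space. We know of no earlier rate for populations under a general non-transitive relation.

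The closest results concern spatial birth-and-death processes. [Fernández et al., 2001] and [Ferrari et al., 2002] trace the "ancestors" of a point backwards in time, and prove convergence when an associated branching process is subcritical. [Baccelli et al., 2014] and [Manjrekar, 2016] bound the discrepancies between two coupled copies of translation-invariant models. In Manjrekar's model, neighbours fight duels decided by independent coins. He goes slightly beyond the first-moment threshold, by a margin that depends on the dimension, because points common to both copies screen discrepancies.

Our process is exactly critical for the count of ancestors (see 5.3), and we assume no geometry. We borrow the backward exploration and the screening idea from these works, and three-valued labels from bounding chains ([Huber, 2004]). The new ingredients are an exact representation of ancestral lines by a walk, and a proof that this walk meets a screening point or a shortcut at rate Ω(ε), for every asymmetric relation.

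## 3 Notations

P is a probability law on a standard Borel space X. The *samples* x₁, x₂, … are independent with law P. We write a ≻ b for "a strictly dominates b", where ≻ is a measurable relation. We define

$$U(y)=\{x : x\succ y\},\qquad u(y)=P(U(y)).$$

Thus u is the rank used in theorem 5 of [Source]. A *population* is a finite subset of X. 𝓛(Z) is the law of Z, ‖·‖ is the total variation distance, and d_H is the Hausdorff distance.

C, c and c₀ are positive absolute constants, whereas K may depend on the problem. The values of C and K may change from line to line.

## 4 Evolutionary algorithm and hypotheses

Fix a measurable set F ⊂ X of admissible points. The algorithm is Aₙ = T_{xₙ}(Aₙ₋₁), where

$$T_x(A)=\{a\in A: x\not\succ a\}\ \cup\ \{x,\ \text{if } x\in F \text{ and no } a\in A \text{ dominates } x\}.$$

The *basic algorithm* is the case F = X, A₀ = ∅. There Aₙ is the set of non-dominated elements of Aₙ₋₁ ∪ {xₙ}, so this is the algorithm of [Source] with one new point per generation. Other sets F will describe its behaviour away from the optima.

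Sections 5.1 to 5.3 use two hypotheses.

**Ha:** ≻ is asymmetric: a ≻ b excludes b ≻ a.

**Hb:** u ≥ ε > 0 on F and on the initial populations.

Neither transitivity nor acyclicity is assumed.

## 5 Proofs

### 5.1 Convergence rates for general relations

**Theorem 1 (rate without transitivity):** *Assume Ha and Hb.*

*(i) Two runs that start from A₀ and B₀ and use the same samples satisfy*

$$\Pr(A_n\ne B_n)\le C\,(|A_0\cup B_0|+1/\varepsilon)\,e^{-c\varepsilon n}.$$

*(ii) There is a unique stationary law π_F on the finite subsets of F. Its mean size is at most ∫_F dP/u ≤ 1/ε, and*

$$\|\mathcal L(A_n)-\pi_F\|\le C\,(|A_0|+1/\varepsilon)\,e^{-c\varepsilon n}.$$

**Interpretation:** From the empty population, O(ε⁻¹ log(1/ε)) generations suffice. The bound involves no dimension, no cardinality and no VC-dimension.

**Remark (optimality):** Let P be uniform on k disjoint directed triangles, with F = X, so that ε = 1/(3k). A triangle holds no point until it is sampled, and exactly one afterwards. By the coupon collector theorem, the distance to equilibrium at time ⌊(k ln k)/2⌋ tends to 1 as k → ∞. The order ε⁻¹ log(1/ε) is therefore optimal.

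**Remark (role of the assumptions):**

- Ha cannot be dropped. If P has no atom and a ≻ b means a ≠ b, the population size alternates between 0 and 1.
- It matters that a rejected sample still removes the points it dominates. This is irrelevant for partial orders. Without it, on the cycle 1 ≻ 2 ≻ 3 ≻ 4 ≻ 1, both {1,3} and {2,4} would be absorbing.

**Corollary 2:** *Assume Ha and ∫ dP/u < ∞. For the basic algorithm, 𝓛(Aₙ) converges in total variation.*

**Proof:** A point y survives j samples with probability (1−u(y))ʲ. So, from an empty start and for every measurable W,

$$\mathbb E|A_n\cap W|\le\int_W dP/u. \tag{1}$$

Put g(t) = P(u < t). Since ∫₀¹ g(t)t⁻² dt < ∞, there is a sequence ε → 0 along which g(ε)ε⁻¹ log(1/ε) → 0. For such an ε, put F = {u ≥ ε} and m = ⌈2(cε)⁻¹ log(1/ε)⌉.

For n ≥ m, the last m generations follow the algorithm with admissible set F, unless Aₙ₋ₘ or one of the last m samples meets X∖F. By (1) and theorem 1,

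$$\sup_{n\ge m}\|\mathcal L(A_n)-\pi_F\|\le\int_{u<\varepsilon}dP/u+m\,g(\varepsilon)+C\varepsilon .$$

The right side tends to 0 along the sequence, so the laws 𝓛(Aₙ) form a Cauchy sequence. ∎

Some such hypothesis is needed. For the usual order on [0,1] and uniform P, the integral diverges logarithmically, and the running maximum does not converge in total variation.

### 5.2 An auxiliary walk

We assume Ha and Hb. Let ξ₁, ξ₂, … be independent with law P, and independent of a starting point Y₀. Step i is a *jump* if ξᵢ ≻ Yᵢ₋₁. We set

$$(Y_i,O_i)=(\xi_i,Y_{i-1})\ \text{ at a jump},\qquad (Y_i,O_i)=(Y_{i-1},\xi_i)\ \text{ otherwise}.$$

The walk keeps one point and outputs the other.

Consider a step l preceded by at least one jump. Let i < l be the last such jump, from y to z = ξᵢ.

- ξₗ is a *rival* if ξₗ ∈ F, ξₗ ≻ y, and none of ξᵢ, …, ξₗ₋₁ dominates ξₗ.
- A rival is a *shortcut* if l is itself a jump.
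- Any other rival is *refuted* at step l′ > l if l′ is not a jump, ξ_{l′} ∈ F, ξ_{l′} ≻ ξₗ, and none of O_{l+1}, …, O_{l′−1} dominates ξ_{l′}.

Let ζ be the first l ≥ 0 at which Yₗ ∉ F, or ξₗ is a shortcut, or ξₗ is a rival that is never refuted.

**Lemma 3:** *For every starting point, Pr(ζ > t) ≤ C e^(−c₀εt).*

The proof uses two further lemmas. In this subsection, step i takes place at the i-th time Γᵢ of an independent Poisson process of rate 1, and Γ₀ = 0. The pairs (Γᵢ, ξᵢ) form a Poisson process of intensity dt dP.

For y ∈ F, define

$$V(y)=U(y)\cap F,\qquad v(y)=\int_{V(y)}dP/u .$$

Call z ∈ V(y) *crowded* for y if

$$P\{w\in V(y): w\succ z,\ u(w)<2u(z)\}>u(z)/2 .$$

Let θ(y) be the P-measure of these crowded points, and put

$$G=\{y\in F: v(y)\le2,\ \theta(y)\le\varepsilon/200\}.$$

An *alarm* occurs when the walk is outside F, meets a shortcut, or meets a rival that belongs to G. The time σ of the first alarm is a stopping time.

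**Lemma 4:** *Suppose that the first alarm is a rival b ∈ G which is not a shortcut. Let ρ ≤ ∞ be the delay until its first refutation. Given the past at time σ,*

$$\Pr(\rho=\infty)\ge q:=e^{-80}/2,\qquad \Pr(t<\rho<\infty)\le 8e^{-\varepsilon t/2}.$$

**Proof:** Measure time from σ. Call a Poisson point (t,z) with z ∈ V(b) *exposed* if at most one point arriving in (0,t) dominates z. All of ξ_{l+1}, …, ξ_{l′−1} appear among O_{l+1}, …, O_{l′−1}, except possibly the one held by the walk. So a refuting point is exposed.

A Poisson variable of mean μ is at most 1 with probability ψ(μ) = (1+μ)e^(−μ). The function ψ is decreasing, has integral 2, and satisfies ψ(μ) ≤ 2e^(−μ/2). We compute mean numbers of exposed points by the Mecke formula.

*Step 1: the tail.* The mean number of exposed points after time t is at most

$$\int_{V(b)}\int_t^\infty 2e^{-su(z)/2}\,ds\,dP(z)\le 4v(b)e^{-\varepsilon t/2}\le 8e^{-\varepsilon t/2}.$$

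*Step 2: no refutation.* Condition on the absence of points in {(t,z) : z ∈ V(b), t < 40/u(z)}. This event has probability e^(−40v(b)) ≥ e⁻⁸⁰. The process remains Poisson on the complement of this region.

Let z ∈ V(b) be uncrowded for b, and let t ≥ 40/u(z). A set of dominators w of z, of measure at least u(z)/2, satisfies w ∉ V(b) or u(w) ≥ 2u(z). The conditioning does not affect these during (t/2, t). The number of dominators of z arriving before t thus has mean at least tu(z)/4. So the mean number of uncrowded exposed points is at most

$$\int_{V(b)}\int_{40/u(z)}^\infty 2e^{-tu(z)/8}\,dt\,dP(z)=16e^{-5}v(b)<1/4 .$$

The conditioning has no effect after time 40/ε. So the mean number of crowded exposed points is at most

$$\theta(b)\int_0^\infty\psi\big((\varepsilon t-40)_+\big)\,dt=42\,\theta(b)/\varepsilon<1/4 .$$

With conditional probability at least 1/2, no point is exposed. ∎

**Lemma 5:** *For every starting point, 𝔼σ ≤ 11000/ε.*

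**Proof:** We may assume that the walk starts in F. Let y₀, y₁, … be its successive positions. *Sojourn j* consists of the steps after the arrival at yⱼ, up to and including the jump to yⱼ₊₁. Let J ≤ ∞ be the first sojourn containing an alarm. Then yⱼ ∈ F for j ≤ J, and the event {J ≥ j} is known on arrival at yⱼ.

Fix an integer M. For a bounded function g ≥ 0 and y ∈ F, define

$$\Sigma[g]=\mathbb E\sum_{j=0}^{J\wedge M}g(y_j),\qquad Qg(y)=\frac1{u(y)}\int_{U(y)}g\,dP .$$

Q is the transition operator of the positions. By telescoping,

$$|\Sigma[Qg]-\Sigma[g]|\le\sup g. \tag{2}$$

Let τ = 1/u on F and τ = 0 elsewhere, so that τ ≤ 1/ε. Then Θ = Σ[τ] is finite, and it is the mean total duration of sojourns 0, …, J∧M.

Let κ(y) be the probability, starting from y₀ = y, that y₁ ∈ F and sojourn 1 contains an alarm. For j ≤ J, sojourn j+1 can contain an alarm only if j ∈ {J−1, J}. The Markov property therefore gives

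$$\Sigma[\kappa]\le2. \tag{3}$$

We bound the time spent in each of the sets {v > 2}, {θ > ε/200} and G, which together cover F.

*Step 1: the set {v > 2}.* We have Qτ = vτ. By (2),

$$\Sigma[\tau 1_{v>2}]\le\Theta/2+1/(2\varepsilon).$$

*Step 2: the set {θ > ε/200}.* Suppose the walk jumps from y to a point z that is crowded for y. Consider w ∈ V(y) with w ≻ z and u(w) < 2u(z). The probability that the sojourn at z ends in dw, with no earlier point of the sojourn dominating w, is

$$\frac{dP(w)}{P(U(z)\cup U(w))}\ge\frac{dP(w)}{3u(z)} .$$

By Ha, z does not dominate w, so w is a shortcut. Integrating over w gives a probability of at least 1/6. Hence κ ≥ τθ/6, and by (3),

$$\Sigma[\tau 1_{\theta>\varepsilon/200}]\le2400/\varepsilon .$$

*Step 3: the set G.* Fix y ∈ F. For i ≥ 0, put

$$G_i=\{z\in V(y)\cap G: 2^i\varepsilon\le u(z)<2^{i+1}\varepsilon\},\qquad \mu_i=P(G_i).$$

For z ∈ Gᵢ, put W_z = {b ∈ Gᵢ : z ⊁ b}. By Ha, ∫_{Gᵢ} P(W_z) dP(z) ≥ μᵢ²/2.

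Suppose that, after a jump from y to z, a point b ∈ W_z arrives, and that all points in between avoid W_z ∪ U(z) ∪ U(b). Then b is a rival in G. These events are disjoint for different arrival steps, so their union has probability

$$\int_{W_z}\frac{dP(b)}{P(W_z\cup U(z)\cup U(b))}\ge\frac{P(W_z)}{\mu_i+2^{i+2}\varepsilon}.$$

Integrating over z gives

$$\kappa(y)\ge\tau(y)\sum_i\frac{\mu_i^2}{2(\mu_i+2^{i+2}\varepsilon)}\ge\frac{\tau(y)}{66}\sum_{i:\ \mu_i\ge\varepsilon/8}2^{-i}\mu_i .$$

Separating the indices with μᵢ < ε/8 from the others, we get

$$Q(\tau1_G)(y)\le\frac{\tau(y)}{\varepsilon}\sum_i2^{-i}\mu_i\le\frac{\tau(y)}4+\frac{66\,\kappa(y)}\varepsilon .$$

By (2) and (3), Σ[τ1_G] ≤ Θ/4 + 133/ε.

*Step 4: conclusion.* Adding the three bounds gives Θ ≤ 3Θ/4 + 2534/ε. We conclude by letting M → ∞. ∎

**Proof of lemma 3:** Restart the walk at a stopping time from its current position, forgetting earlier jumps. The alarms of the restarted walk are alarms of the original one, and its rivals have the same refutations. So lemma 5 and Markov's inequality give Pr(σ > 22000j/ε) ≤ 2⁻ʲ for every integer j ≥ 0.

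Put λ = c₀ε. By this tail bound and lemma 4, we can choose the absolute constant c₀ small enough that

$$\mathbb E e^{\lambda\sigma}\le1+\frac q4,\qquad \mathbb E[e^{\lambda\rho};\rho<\infty]\le1-q+\frac{8c_0}{1/2-c_0}\le1-\frac{3q}4 .$$

Now perform successive trials. A trial waits for an alarm. It *fails* if this alarm is a rival, other than a shortcut, which is eventually refuted. In that case the next trial starts at the first refutation, which is a stopping time. Given the earlier trials,

$$\mathbb E[e^{\lambda\cdot\text{duration}};\ \text{failure}]\le(1+q/4)(1-3q/4)\le1-q/2 .$$

Almost surely some trial does not fail, and its alarm comes no earlier than Γ_ζ. Hence

$$\mathbb E e^{\lambda\Gamma_\zeta}\le(1+q/4)\sum_{j\ge0}(1-q/2)^j\le4/q .$$

The index ζ is independent of the clock, so Jensen's inequality gives 𝔼e^(λζ) ≤ 4/q. Markov's inequality ends the proof. ∎

### 5.3 Proof of theorem 1

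Let n ≥ 2, m = ⌈n/2⌉ and N = n − m; smaller n are covered by the constant C. Except with probability at most |A₀ ∪ B₀|(1−ε)ᵐ, every initial point is dominated by one of x₁, …, xₘ. Steps 1 and 2 take place on this event.

*Step 1: labels.* For 1 ≤ s < t, call s a *parent* of t, written s → t, if xₛ ∈ F, xₛ ≻ xₜ, and none of xₛ₊₁, …, xₜ₋₁ dominates xₛ. In either run, a sample of index t > m is admitted if and only if it lies in F and none of its parents was admitted.

Label each t ≤ m with "?" if xₜ ∈ F, and with 0 otherwise. Then label each t > m in increasing order:

- 0, if xₜ ∉ F or some parent has label 1;
- 1, if xₜ ∈ F and all parents, if any, have label 0;
- "?" otherwise.

By induction, label 1 implies admission in both runs, and label 0 implies rejection in both. An index t > m with label "?" has a parent with label "?" and no parent with label 1.

A *trail* is a sequence n ≥ t₀ > ⋯ > tₖ ≥ 1, with k ≥ 0, such that:

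- x_{t₀} lies in F and is dominated by no later sample up to time n;
- tⱼ₊₁ → tⱼ for all j < k;
- tₖ is the only term that is at most m.

If Aₙ ≠ Bₙ, some surviving sample was admitted in just one run. Following its parents yields a trail whose labels are all "?".

*Step 2: clean trails.* Call a trail *clean* if it has the following two properties, which do not refer to labels.

(a) There is no j with tⱼ₊₂ → tⱼ.

(b) There are no j ≤ k−2 and s ∈ (tⱼ₊₁, tⱼ) such that s → tⱼ, x_{tⱼ₊₁} ⊁ xₛ, and every parent of s greater than m is on the trail.

Among the trails labelled "?", take one with the least k and, subject to this, with the greatest Σ_{j<k} tⱼ. We claim that it is clean.

If (a) failed, we could delete tⱼ₊₁ and shorten the trail.

Suppose that (b) fails. Every parent of s is on the trail or is at most m, so it has label "?". Hence s does not have label 0. It does not have label 1 either, since it is a parent of tⱼ. So s has label "?" and has a parent s′, and s′ ≠ tⱼ₊₁ because x_{tⱼ₊₁} ⊁ xₛ. There are two cases.

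- If s′ ≤ m, consider the trail (t₀, …, tⱼ, s, s′).
- Otherwise s′ = tᵢ with i ≥ j+2, and we consider (t₀, …, tⱼ, s, tᵢ, …, tₖ).

In both cases the new trail is labelled "?". It is either shorter, or equally long with a greater sum, because s > tⱼ₊₁. This contradiction proves the claim.

It remains to bound the unconditional mean number of clean trails.

*Step 3: the last index.* Fix t₀, …, tₖ₋₁ and an integer a with 0 ≤ a < m. The conditions for a clean trail with tₖ = m − a are those for tₖ = m, with xₘ₋ₐ in place of xₘ, and one more: none of xₘ₋ₐ₊₁, …, xₘ dominates xₘ₋ₐ. The extra condition has conditional probability at most (1−ε)ᵃ.

So the mean number of clean trails is at most Z/ε, where Z is the mean number of those with tₖ = m.

*Step 4: change of variables.* Fix t₀ > ⋯ > tₖ = m. Put Y₀ = x_{t₀} and, for 1 ≤ i ≤ N,

$$\xi_i=\begin{cases}x_{t_{j+1}}&\text{if } n+1-i=t_j \text{ for some } j<k,\\ x_{n+1-i}&\text{otherwise.}\end{cases}$$

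This permutes xₘ, …, xₙ, so Y₀, ξ₁, …, ξ_N are independent with law P. Extend (ξᵢ) by further independent points.

By the definition of a parent, (t₀, …, tₖ) is a trail exactly when the walk stays in F through step N and its jumps up to step N are the steps n+1−tⱼ, j < k. In that case

$$O_i=x_{n+1-i}\qquad(1\le i\le N).$$

The outputs of the walk are thus the samples, read backwards.

Different sequences (tⱼ) prescribe different sets of jumps, so they give *disjoint* events for the walk. Hence Z is the probability that the walk, with Y₀ of law P, stays in F through step N and produces a clean trail. (For F = X, the mean number of all trails ending at m is exactly 1. This is the criticality mentioned in section 2.)

*Step 5: clean trails are unlikely.* Consider a rival at step l ≤ N, and let n+1−tⱼ be the last jump before it.

- If it is a shortcut, then l = n+1−tⱼ₊₁ and ξₗ = x_{tⱼ₊₂} dominates x_{tⱼ}. No sample of index in (tⱼ₊₂, tⱼ₊₁) dominates ξₗ, by the trail conditions. No sample of index in [tⱼ₊₁, tⱼ) does, by the definition of a rival. So (a) fails.
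- Suppose instead that it is not a shortcut, is never refuted, and is followed by a jump at some step ≤ N. Then j ≤ k−2. The index s = n+1−l satisfies s → tⱼ and x_{tⱼ₊₁} ⊁ xₛ. A parent of s greater than m and off the trail would be a refutation. So (b) fails.

A clean trail therefore requires that ζ > N/2, or that the walk sits at a point of F with no jump during (N/2, N]. By lemma 3,

$$Z\le Ce^{-c_0\varepsilon N/2}+e^{-\varepsilon N/2}.$$

Since Pr(Aₙ ≠ Bₙ) ≤ |A₀ ∪ B₀|(1−ε)ᵐ + Z/ε, this proves (i).

*Step 6: the equilibrium.* Start from ∅. As in (1), 𝔼|Aⱼ| ≤ ∫_F dP/u ≤ 1/ε. Applying (i) to the initial populations ∅ and Aⱼ gives, for all j,

$$\|\mathcal L(A_{n+j})-\mathcal L(A_n)\|\le C\varepsilon^{-1}e^{-c\varepsilon n}.$$

So the laws converge at this rate to a stationary law π_F, which inherits the bound on the mean size. A second use of (i) handles any A₀ and gives uniqueness. ∎

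### 5.4 Local dominance (MMO and MOMMO)

Optimal points have u = 0, so theorem 1 does not apply directly to optimization problems. We show that it governs the population away from the optima.

Let X = [0,1]^D, and let P have a density between two positive constants. Let f = (f₁, …, f_p) have L-Lipschitz coordinates, with L ≥ 1. Fix r > 0, and define

$$a\succ b\iff |a-b|\le r,\quad f(a)\ge f(b)\text{ coordinatewise},\quad f(a)\ne f(b).$$

MMO is the case p = 1. Let S be the set of undominated points of X. We assume that there are no ties:

**Hc:** for every x, either some a with |a−x| < r is strictly better on all criteria, or x is the only a with |a−x| ≤ r and f(a) ≥ f(x).

For p = 1, this says that each point of S is a strict maximum in its ball. Under Hc, S is the set where the second alternative holds. It is compact, since the first alternative is an open condition. It is nonempty, since it contains the maximizers of Σfᵢ.

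Define

$$\varphi(y)=\max_{x\in S}\ \min\Big(r-|x-y|,\ \min_i\,(f_i(x)-f_i(y))\Big),\qquad F=\{\varphi<0\}.$$

F is the open set of points that are neither optimal nor dominated by an optimal point. Hypothesis H3 of [Source] forces F = ∅. Rates will use a margin hypothesis:

**Hd:** for each h > 0, P{y : d(y,S) ≥ h, |φ(y)| ≤ t} = O(t) as t → 0.

**Theorem 6 (limit of the basic algorithm):** *Assume Hc. There are ε > 0 and a compact neighbourhood E of S, disjoint from F, such that u ≥ ε outside E and the following holds for the basic algorithm. Put*

$$M_n=A_n\cap E,\qquad R_n=A_n\setminus E,\qquad h_n=\min(1,d_H(M_n,S)),$$

*with hₙ = 1 if Mₙ is empty.*

*(i) hₙ → 0 almost surely, and 𝔼|Rₙ| ≤ 1/ε.*

*(ii) Almost surely, the set of accumulation points of the populations contains S ∪ F and is contained in {φ ≤ 0}.*

*(iii) If P({φ = 0}∖S) = 0, then ‖𝓛(Rₙ) − π_F‖ → 0.*

*(iv) Under Hd, for n ≥ 1,*

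$$\|\mathcal L(R_n)-\pi_F\|\le K\sum_{j=0}^{n-1}e^{-c\varepsilon(n-j)}\,(\mathbb E h_j^2)^{1/2}.$$

**Proof:**

*Step 1: construction of E.* Define

$$\omega(h)=\sup\{|a-x| : x\in S,\ |y-x|\le h,\ |a-x|\le r+h,\ f(a)\ge f(y)\}.$$

By compactness and Hc, ω(h) → 0 as h → 0. Choose 0 < η′ ≤ η ≤ r/4 with ω(η) ≤ r and ω(η′) ≤ η. For x ∈ S and |y−x| ≤ η′, put

$$E_{x,y}=\{a:|a-x|\le r,\ f(a)\ge f(y)\}.$$

This set contains y and lies within distance η of x. A dominator of one of its points lies within r+η of x, hence within ω(η) ≤ r, and so belongs to E_{x,y}.

Let E be the union of these sets. It is compact, as a projection of a compact set, and it contains all dominators of its points. The relation ≻ is transitive on E, because each E_{x,y} has diameter at most r.

For b ∈ E_{x,y}, a maximizer of Σfᵢ on {a ∈ E_{x,y} : f(a) ≥ f(b)} is undominated. So φ(b) ≥ 0, and E ∩ F = ∅.

For h > 0, the first alternative of Hc holds throughout the compact set {d(·,S) ≥ h}. A finite cover gives ε_h, γ_h > 0 such that, for all y in this set,

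$$P\{a: a\succ y,\ f_1(a)\ge f_1(y)+\gamma_h\}\ge\varepsilon_h. \tag{4}$$

Let ε and γ be the values for h = η′. They apply to every y ∉ E.

*Step 2: proof of (i).* By step 1, Mₙ consists of the samples in E that none of x₁, …, xₙ dominates. Hence

$$\Pr(\exists y\in M_n: u(y)\ge t)\le n(1-t)^{n-1}. \tag{5}$$

Let δₙ = sup_{x∈S} min_{j≤n} |xⱼ − x|, which tends to 0 almost surely. If δₙ ≤ η′ and y is the sample nearest to x ∈ S, then E_{x,y} contains a point of Mₙ. So in that case

$$\sup_{x\in S}d(x,M_n)\le\omega(\delta_n). \tag{6}$$

Now (4), (5), (6) and the Borel–Cantelli lemma give hₙ → 0.

A sample of age a lies outside E and has survived with probability at most (1−ε)ᵃ. Summing over samples, and over pairs of samples, gives

$$\mathbb E|R_n|\le1/\varepsilon,\qquad \mathbb E|R_n|^2\le\sum_{a\ge0}(2a+1)(1-\varepsilon)^a\le2/\varepsilon^2. \tag{7}$$

*Step 3: proof of (ii).* Suppose hₙ < 1. Replacing S by Mₙ changes φ by at most Lhₙ. Therefore

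$$\varphi(y)>Lh_n\ \Rightarrow\ \text{some point of } M_n\text{ dominates }y,\qquad \varphi(y)<-Lh_n\ \Rightarrow\ \text{none does}. \tag{8}$$

No point of Aₙ dominates another, so (8) excludes accumulation in {φ > 0}. The points of S are accumulation points by (i).

To treat F, put Φ(R) = Σ_{a∈R} (1 + (max f₁ − f₁(a))/γ). By (4), while Rₙ is nonempty, the next sample lowers Φ(Rₙ) by at least 1 with probability at least ε.

Fix a closed ball B of X, of positive radius, contained in F. From any state with |Rₙ| ≤ k, there is a probability bounded below, in terms of k and B, that R becomes empty and the next sample falls in B. By (7) and Fatou's lemma, liminf |Rₙ| < ∞ almost surely. By Lévy's zero-one law, the event just described occurs infinitely often. By (8), the sample in B is admitted on all late occasions. A countable family of balls completes the argument.

*Step 4: proof of (iii) and (iv).* Let T be the update of section 4 with admissible set F. Call generation j *faulty* if Rⱼ ≠ T_{xⱼ}(Rⱼ₋₁), and let Δⱼ₋₁ be the probability of this given the first j−1 samples. When hⱼ < 1, (8) gives

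$$\Delta_j\le P\{y\notin E:|\varphi(y)|\le Lh_j\}.$$

So Δⱼ → 0 almost surely under the hypothesis of (iii), and Δⱼ ≤ Khⱼ under Hd.

Let R^(j) be obtained by applying T to Rⱼ with the samples xⱼ₊₁, …, xₙ. Then R^(n) = Rₙ, and R^(0) is a run of T from ∅. The sets R^(j) and R^(j−1) can differ only if generation j is faulty. They come from two populations at time j, both contained in (Rⱼ₋₁ ∪ {xⱼ})∖E. By theorem 1(i), the Cauchy–Schwarz inequality and (7),

$$\Pr(R^{(j)}\ne R^{(j-1)})\le Ce^{-c\varepsilon(n-j)}\,\mathbb E\big[\Delta_{j-1}(|R_{j-1}|+1+1/\varepsilon)\big]\le Ke^{-c\varepsilon(n-j)}(\mathbb E\Delta_{j-1}^2)^{1/2}.$$

Sum over j, and add the bound Ke^(−cεn) of theorem 1(ii) for R^(0). This gives (iii). It also gives (iv), because h₀ = 1. ∎

**Corollary 7 (rates for MMO and MOMMO):** *Assume Hc, and put eₙ = (𝔼hₙ²)^(1/2) + ‖𝓛(Rₙ) − π_F‖.*

*(a) Let p = 1. Suppose that, for y near each x ∈ S, f(x) − f(y) lies between two positive multiples of |x−y|². Then eₙ = O(n^(−1/D)).*

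*(b) Let p be arbitrary. Assume Hd, ω(h) = O(h), and u(y) ≥ d(y,S)^α/K for some α ≥ D. Then eₙ = O((log n/n)^(1/α)).*

**Proof:** (a) Distinct points of S are more than r apart, so S is finite. The quadratic bounds give ω(h) = O(h).

We check Hd. By Hc and compactness, there is t₀ > 0 such that f(x) − f(y) > t₀ whenever x ∈ S and h ≤ |x−y| ≤ r + t₀. So if d(y,S) ≥ h and |φ(y)| ≤ t < t₀, then y lies within t of a sphere of radius r centred in S. These shells have measure O(t).

Suppose δₙ ≤ η′ and let a ∈ Mₙ. Take x ∈ S within η of a, and let y be the sample nearest to x. Then |a−y| ≤ r and y does not dominate a, so f(a) ≥ f(y). Hence |a−x| ≤ ω(δₙ). With (6), this gives hₙ ≤ Kδₙ, an inequality that is trivial when δₙ > η′. Since Pr(δₙ > t) ≤ |S|e^(−nt^D/K), we get 𝔼hₙ² = O(n^(−2/D)). Now apply theorem 6(iv).

(b) Covering the cube by a grid gives δₙ ≤ K(log n/n)^(1/D), except with probability O(n⁻²). By (5), u ≤ K log n/n on Mₙ, except with probability O(n⁻²). Outside these two events, (6) and the hypotheses give hₙ ≤ K(log n/n)^(1/α). Apply theorem 6(iv) again. ∎

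**Interpretation:** Under Hc and Hd, the lack of transitivity does not worsen a polynomial rate: the spurious points reach equilibrium as fast as the optima are approached. It does change the limit. For f(x) = −x² on [0,1] and r < 1, the best point tends to 0, yet the population accumulates at every point of F = (r,1].

**Second interpretation:** Under Hc, the spurious points cost only bounded mean memory, at most 1/ε points, however long the run.

## 6 Conclusion

For the algorithm that adds one independent point per generation, we have proved:

- a distribution-free convergence time O(ε⁻¹ log(1/ε)), of optimal order, for all asymmetric relations with u ≥ ε;
- convergence in total variation for all asymmetric relations with 1/u integrable;
- a description of the limit, with rates, for MMO and MOMMO under the hypotheses of section 5.4.

The work has three limits. The constant c given by the proof is far too small for numerical use. Hc excludes plateaus and some multi-objective problems. Finally, the change of variables in section 5.3 needs independent samples, so mutation and crossover are not covered.
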